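# Renyi Entropy Estimation under Erasures

Claude

*Autonomous unpublished manuscript*

## Abstract

Obremski and Skorski (RANDOM 2017) showed that Renyi entropy of integer order $\alpha>1$ can be estimated from $O(2^{(1-1/\alpha)H})$ samples when it is at most $H$, however large the alphabet. We study how far this bound extends when the samples are $m$-bit strings and each bit is erased independently with a known probability $\nu$. For constant accuracy and error probability, and with lower bounds taken in the worst case over $m$, we prove the following.

- For collision entropy and $0\le\nu\le1-1/\sqrt2$, the sample complexity is $\Theta(2^{H/2}+\nu2^H)$, with absolute constants.
- For every real $\alpha>1$, any fixed $\nu>0$ forces $\Omega(4^{(1-1/\alpha)H})$ samples, the square of the bound above. This is tight up to a factor polynomial in $H$ and $\log m$ when $\alpha\ge3$ and $\nu\le0.34$, and also when $\alpha\ge4.82$ and $\nu<1/2$. For $\nu>1/2$ the exponent is strictly larger.

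The upper bound for higher orders comes from learning the distribution in the $\ell_\alpha$ norm. For that problem we find the optimal exponent for all $\alpha>1$ and $0<\nu<1/2$.

**Keywords and phrases** Renyi entropy, sample complexity, erasures, population recovery

## 1 Introduction

### 1.1 Renyi Entropy

Renyi entropy of integer order measures how often independent samples coincide. It is used to assess random sources and to detect anomalies in data streams; see [9] for applications. In such settings a sample is often a long record with far less entropy than its length, and some of its bits may be unreadable. With a constant fraction of the bits missing, a long record is almost never seen in full, so coincidences cannot be counted directly.

### 1.2 Estimation and Sample Complexity

Acharya, Orlitsky, Suresh and Tyagi [1] showed that integer orders $\alpha>1$ need $\Theta(K^{1-1/\alpha})$ samples over $K$ symbols, at constant accuracy. Obremski and Skorski [9] replaced the alphabet size by the entropy. For accuracy $\delta$ and entropy at most $H$, they obtained

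$$n=O_\alpha\big(2^{(1-1/\alpha)H}\delta^{-2}\big).\tag{1}$$

For fully observed samples, the worst-case complexity over $K$ symbols is now well understood. Skórski [13] settled integer orders uniformly in the parameters, and Wang [14] settled fixed non-integer orders. Adibi and Krysta [2] treated orders that vary with $K$.

Erased samples have been studied under the name *lossy population recovery* [7, 15, 3, 8]. The task there is to learn the distribution to error $\epsilon$ in $\ell_\infty$. Polyanskiy, Suresh and Wu [11] (see also [6]) showed that its sample complexity is $\epsilon^{-2\max\{1,\nu/(1-\nu)\}}$, up to logarithmic factors.

Combined with $\|f\|_\alpha\le\|f\|_1^{1/\alpha}\|f\|_\infty^{1-1/\alpha}$, this estimates Renyi entropy from about $4^H$ samples when $\nu\le1/2$. We know of no better earlier bound in terms of $H$. For collision entropy, it leaves a gap between $2^{H/2}$ and $2^{2H}$.

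> **Algorithm 1: Collision entropy from erased samples**
>
> **Input:** erasure rate $\nu$, samples $Y_1,\dots,Y_n\in\{0,1,*\}^m$
>
> 1. $\rho\leftarrow(1-\nu)^{-2}-1$
> 2. $D_{jk}\leftarrow$ the number of positions where $Y_j,Y_k$ are both visible and differ
> 3. $\hat P\leftarrow\binom n2^{-1}\sum_{j<k}(-\rho)^{D_{jk}}$
> 4. **return** $-\log\hat P$ (or $0$ if $\hat P\le0$)

### 1.3 Our contribution

#### 1.3.1 Results

Let $n^*$ be the number of erased samples needed to estimate $H_\alpha(p)$ within $\delta\le1$, over all $p$ on $\{0,1\}^m$ with $H_\alpha(p)\le H$.

**(a) A lower bound at every order and erasure rate** (Theorem 12). If $(1-1/\alpha)H\ge10$ and $m\ge2^H$, then

$$n^*=\Omega(1)\cdot\big(2^{(1-1/\alpha)H}+\nu\,4^{(1-1/\alpha)H}\big)\delta^{-2}.$$

Much shorter strings give the same exponent. For fixed $\nu>0$, the bound $4^{(1-1/\alpha)H-o(H)}\delta^{-2}$ holds whenever $H\to\infty$ and $m/H\to\infty$. So the loss occurs in the low-entropy regime, where (1) improves most on [1].

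**(b) A matching upper bound for collision entropy** (Theorem 7). For $\nu\le1-1/\sqrt2$ and every $m$, Algorithm 1 needs $O\big((2^{H/2}+\nu2^H)\delta^{-2}\big)$ samples. At $\nu=0$ this is (1).

**(c) A nearly matching upper bound for higher orders** (Corollary 9). Let $0<\nu<1/2$, and let the real order $\alpha$ satisfy $\frac{2-\nu}{1-\nu}\le4^{1-1/\alpha}$. Then

$$n^*\le4^{(1-1/\alpha)H}\delta^{-2}\cdot\mathrm{poly}\big(H,\log m,\log(1/\delta)\big).\tag{2}$$

**(d) Limits of (2)** (Theorems 13 and 14). Bound (2) is false for every $\alpha>1$ when $\nu>1/2$. For $\alpha=2$ it is already false when $\nu>1-1/\sqrt3$.

**Table 1** Fixed erasure rates $\nu>0$ for which the squared bound (2) is valid. Wherever it is valid, its exponent is optimal by (a).

| Order | (2) holds for | (2) fails for |
|---|---|---|
| $\alpha=2$ | $\nu\le1-1/\sqrt2\approx0.293$ | $\nu>1-1/\sqrt3\approx0.423$ |
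| $\alpha=3$ | $\nu\le0.342$ | $\nu>1/2$ |
| $\alpha=4$ | $\nu\le0.453$ | $\nu>1/2$ |
| real $\alpha\ge4.82$ | $\nu<1/2$ | $\nu>1/2$ |

**(e) Population recovery in $\ell_\alpha$** (Corollaries 10 and 15). Fix $\alpha>1$ and $0<\nu<1/2$, and let $m\ge C_\alpha\log(1/\epsilon)$. Learning $p$ to error $\epsilon$ in $\ell_\alpha$ takes $\epsilon^{-\kappa}$ samples, up to factors polylogarithmic in $m/\epsilon$, where

$$\kappa=\max\Big\{2,\ \frac{\alpha}{\alpha-1}\log\frac{2-\nu}{1-\nu}\Big\}.\tag{3}$$

In particular, for these rates the $\ell_\infty$ guarantee of [11] can be strengthened to $\ell_5$ at polylogarithmic cost.

#### 1.3.2 Techniques

The hard instance of [9] combines a flat distribution with a point mass. We use the same shape and place the flat part on a Hamming sphere around the point. The sphere contributes little to the power sum, but after erasures its elements often look like the center. The point mass must then be measured against a much heavier background. A related shift of mass between Hamming weights zero and one appears in [11, Proposition 9].

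The kernel of Algorithm 1 is the unbiased estimator of [7], applied to the XOR of two samples. Similar signed kernels are used for randomized quantum measurements [5]. We analyze it through an exact variance identity, which extends the case $\alpha=2$ of [9, Lemma 5].

For higher orders, we estimate each $p(x)$ with the help of a *guess* for each bit, as in augmented inverse probability weighting [12]. The main step shows that guesses chosen along the prefix tree make the vector of standard deviations bounded in $\ell_\beta$, for an explicit $\beta=\beta(\nu)$. This rests on a sharp two-point inequality.

Good guesses depend on $p$, but we do not need to learn them. We output any distribution consistent with all guesses from a small family, in the spirit of estimation by pairwise tests [4]. The analysis then uses the guesses that are good for the midpoint of the output and the truth.

## 2 Preliminaries

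We write $\log$ for the binary logarithm and $d(x,z)$ for Hamming distance, and set $0^0=1$. Subscripts in $O(\cdot)$ and $\Omega(\cdot)$ show what the constant depends on. Throughout, $0\le\nu<1$ and

$$\mu=1-\nu,\qquad s=\frac\nu\mu,\qquad\rho=\mu^{-2}-1.$$

▶ **Definition 1** (Renyi entropy). For real $\alpha>1$, $H_\alpha(p)=-\frac{\alpha}{\alpha-1}\log\|p\|_\alpha$.

▶ **Definition 2** (Erased samples). Draw $X\sim p$ from $\{0,1\}^m$ and replace each bit by $*$ independently with probability $\nu$. The result $Y$ is an *erased sample*. Its law is denoted by $\tilde p$.

▶ **Definition 3** (Sample complexity). For $0<\delta\le1$, $n^*$ is the least $n$ for which some estimator, given $n$ independent erased samples, is within $\delta$ of $H_\alpha(p)$ with probability at least $2/3$, for every $p$ with $H_\alpha(p)\le H$.

Padding with zeros shows that a lower bound for length $m$ holds for all greater lengths.

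For $0<\nu<1/2$ we have $0<s<1$. In this range we define the *critical order* $\beta$ by

$$4^{1-1/\beta}=2+s=\frac{2-\nu}{1-\nu}.\tag{4}$$

It increases with $\nu$ from $2$ to $2/(2-\log3)<4.82$.

## 3 Auxiliary Facts

We begin with the first two moments of the statistic in Algorithm 1.

▶ **Lemma 4** (Variance of the signed collision count). *Let $P=\|p\|_2^2$ and $n\ge2$. Then $\mathbb E\hat P=P$ and*

$$\mathrm{Var}[\hat P]=\binom n2^{-1}\big(2(n-2)(\zeta_1-P^2)+\zeta_2-P^2\big),$$

*where*

$$\zeta_1=\sum_{x,z}p(x)^2p(z)\,s^{d(x,z)},\qquad\zeta_2=\sum_{x,z}p(x)p(z)\,\rho^{d(x,z)}.$$

The proof is in Appendix A. The critical order enters through the next inequality, proved in Appendix B.

▶ **Lemma 5** (Two-point inequality). *Let $0<\nu<1/2$ and $g(t)=t+st(1-t)$. If $t_0,t_1\ge0$ and $t_0+t_1\le1$, then*

$$g(t_0)^{\beta/2}+g(t_1)^{\beta/2}\le1.$$

For a string $x$ and a vector of guesses $q\in[0,1]^m$, define

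$$U_{x,q}(y)=\prod_{i=1}^m\Big(q_i+\frac{\mathbf 1[y_i\ne*]}{\mu}\big(\mathbf 1[y_i=x_i]-q_i\big)\Big).$$

Given $X$, the factors of $U_{x,q}(Y)$ are independent. The $i$-th has mean $\mathbf 1[X_i=x_i]$ and variance $s(\mathbf 1[X_i=x_i]-q_i)^2$. Hence

$$\mathbb E_pU_{x,q}=p(x),\qquad\mathbb E_pU_{x,q}^2=\mathbb E_p\prod_i\Big(\mathbf 1[X_i=x_i]+s\big(\mathbf 1[X_i=x_i]-q_i\big)^2\Big).\tag{5}$$

▶ **Lemma 6** (A small family of good guesses). *Let $0<\nu<1/2$ and $n\ge3$. There is a set $Q\subset[0,1]^m$, depending only on $m,n,\nu$, with $\log|Q|=O_\nu(\log^2n\,\log(2m))$ and the following property. For every distribution $p$ there are $q(x)\in Q$ such that*

$$\sum_{x:\,p(x)\ge1/n}\big(\mathbb E_pU_{x,q(x)}^2\big)^{\beta/2}\le e^{\beta/2}.$$

The proof is in Appendix C.

## 4 Upper Bounds

▶ **Theorem 7** (Collision entropy). *Let $\alpha=2$ and $\nu\le1-1/\sqrt2$. For every $m$,*

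$$n^*=O(1)\cdot(2^{H/2}+\nu2^H)\,\delta^{-2},$$

*and Algorithm 1 achieves this bound.*

**Proof.** The assumption gives $s\le2\nu$, $\rho\le4\nu$ and $s,\rho\le1$. Separating the terms with $z=x$,

$$\zeta_1\le\|p\|_3^3+sP\le P^{3/2}+2\nu P.$$

The matrix with entries $(-\rho)^{d(x,z)}$ is a tensor power of $\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$, so it is positive semidefinite. Therefore odd distances contribute no more to $\zeta_2$ than even distances do, and

$$\zeta_2\le2(P+\rho^2)\le2P+32\nu^2.$$

Put $M=P^{-1/2}+\nu/P\le2^{H/2}+\nu2^H$. By Lemma 4,

$$\frac{\mathrm{Var}[\hat P]}{P^2}\le\frac{4\zeta_1}{nP^2}+\frac{4\zeta_2}{n^2P^2}\le\frac{8M}{n}+\frac{128M^2}{n^2}.$$

Take $n\ge CM\delta^{-2}$ with a large absolute constant $C$. Chebyshev's inequality gives $|\hat P/P-1|\le\delta/2$ with probability at least $2/3$. This implies $|\log(\hat P/P)|\le\delta$. ◀

For higher orders we estimate the distribution itself.

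▶ **Theorem 8** (Recovery at the critical order). *Let $0<\nu<1/2$ and $n\ge9$. From $2n$ erased samples of any $p$, Algorithm 2 below returns a distribution $\hat p$ that, with probability at least $2/3$, satisfies*

$$\|\hat p-p\|_\beta=O_\nu\Big(\log n\,\sqrt{\log(2m)/n}\Big).$$

We first derive two consequences.

▶ **Corollary 9.** *For $0<\nu<1/2$ and real $\alpha\ge\beta$,*

$$n^*=O_\nu(1)\cdot4^{(1-1/\alpha)H}\delta^{-2}\big(H+\log(2m/\delta)\big)^3.$$

**Proof.** With this many samples, Theorem 8 gives

$$\|\hat p-p\|_\alpha\le\|\hat p-p\|_\beta\le\tfrac\delta4\,2^{-(1-1/\alpha)H}\le\tfrac\delta4\|p\|_\alpha.$$

Thus $\log\|\hat p\|_\alpha$ is within $\delta/2$ of $\log\|p\|_\alpha$. Since $\alpha/(\alpha-1)\le2$, the estimate $H_\alpha(\hat p)$ has error at most $\delta$. ◀

▶ **Corollary 10.** *For $0<\nu<1/2$, $\alpha>1$ and $\epsilon\le1$, one can learn $p$ to $\ell_\alpha$ error $\epsilon$, with probability at least $2/3$, from $O_{\alpha,\nu}(\epsilon^{-\kappa}\log^3(2m/\epsilon))$ erased samples.*

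**Proof.** If $\alpha\ge\beta$, then $\kappa=2$ and Theorem 8 applies directly. Otherwise, (3) and (4) give $(1-1/\alpha)/(1-1/\beta)=2/\kappa$. Interpolation between $\ell_1$ and $\ell_\beta$ yields $\|\hat p-p\|_\alpha\le2\|\hat p-p\|_\beta^{2/\kappa}$, and we apply Theorem 8 again. ◀

> **Algorithm 2: Recovery from $2n$ erased samples**
>
> **Parameters:** $Q$ from Lemma 6, $k=\lceil\log(mn^2)\rceil$, $\tau=16k/n$, and the least odd integer $L\ge8\ln(n^{k+1}|Q|)$
>
> 1. Put $x$ in a list $A$ if some $k$ of the first $n$ samples agree with $x$ wherever they are visible and together reveal every position.
> 2. Form $L$ disjoint groups of size $\lfloor n/L\rfloor$ from the other samples. For $x\in A$ and $q\in Q$, let $M_{x,q}$ be the median of the group averages of $U_{x,q}$.
> 3. **return** any distribution $\hat p$ with $\hat p(x)\le\tau$ for $x\notin A$ and
> $$|M_{x,q}-\hat p(x)|\le\sqrt{\tfrac{8L}{n}\,\mathbb E_{\hat p}U_{x,q}^2}\qquad\text{for all }x\in A,\ q\in Q.$$
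>
> If $L>n$, or if no such $\hat p$ exists, return an arbitrary distribution.

**Proof of Theorem 8.** We have $k\le L=O_\nu(\log^2n\,\log(2m))$. It suffices to bound the error by $O(\sqrt{L/n})$, which is trivial if $L>n$. So assume $L\le n$.

*The true distribution is feasible.* Suppose $p(x)>\tau$. By the Chernoff bound, $x$ is drawn fewer than $k$ times among the first $n$ samples with probability at most $e^{-2k}\le n^{-2}$. Its first $k$ copies miss some position with probability at most $m\nu^k\le n^{-2}$. There are at most $n$ such strings, so all of them lie in $A$ except with probability $2/n$.

Condition on $A$, and note that $|A|\le n^k$. Each group has size at least $n/(2L)$. By (5) and Chebyshev's inequality, a group average differs from $p(x)$ by more than $\sqrt{(8L/n)\,\mathbb E_pU_{x,q}^2}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L/8}$. A union bound over $A\times Q$ costs at most $1/n$. Hence $p$ satisfies the constraints of Step 3 with probability at least $1-3/n\ge2/3$.

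*Any two feasible distributions are close.* Assume $p$ is feasible, and put $\bar p=(p+\hat p)/2$. Take the guesses $q(x)$ that Lemma 6 provides for $\bar p$, and write $\sigma_x^2=\mathbb E_{\bar p}U_{x,q(x)}^2$.

If $\bar p(x)>\tau$, then $x\in A$ and $\bar p(x)\ge1/n$. Both distributions satisfy the constraint for $(x,q(x))$, so

$$|p(x)-\hat p(x)|\le\sqrt{\frac{8L}n}\Big(\sqrt{\mathbb E_pU_{x,q(x)}^2}+\sqrt{\mathbb E_{\hat p}U_{x,q(x)}^2}\Big)\le2\sqrt{\frac{8L}n}\,\sigma_x.$$

By Lemma 6, the error on these strings has $\ell_\beta$ norm at most $2\sqrt{8eL/n}$.

On the other strings, $|p(x)-\hat p(x)|\le2\bar p(x)$ and $\bar p(x)\le\tau$. The error there has $\ell_2$ norm at most $2\sqrt\tau\le8\sqrt{L/n}$. Since $\beta\ge2$, this also bounds its $\ell_\beta$ norm. ◀

## 5 Lower Bounds

We use the standard reduction to testing, stated for the $\chi^2$ divergence.

▶ **Lemma 11** (Estimators give tests). *Let $H_\alpha(p)\le H$, and let $p'$ be a random distribution that always satisfies $H_\alpha(p')<H_\alpha(p)-2\delta$. For $n=n^*$,*

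$$\chi^2\big(\mathbb E[(\tilde p')^{\otimes n}]\ \big\|\ \tilde p^{\otimes n}\big)\ge4/9.$$

*If $p'$ is fixed, then $n^*\ge1/\big(3\chi^2(\tilde p'\|\tilde p)\big)$.*

**Proof.** The estimate is at least $H_\alpha(p)-\delta$ with probability at least $2/3$ under $p$, and at most $1/3$ under $p'$. So $d_{TV}\ge1/3$, and $\chi^2\ge4d_{TV}^2$ gives the first claim. The second follows because $1+\chi^2$ is multiplicative over products and $\ln(13/9)>1/3$. ◀

▶ **Theorem 12** (A point mass inside a sphere). *Let $\alpha>1$ and $(1-1/\alpha)H\ge10$.*

*(a) If $m\ge2^H$, then*

$$n^*=\Omega(1)\cdot\big(2^{(1-1/\alpha)H}+\nu4^{(1-1/\alpha)H}\big)\delta^{-2}.$$

*(b) If $\nu>0$ and $m\ge8H/\nu$, then with $j=\lceil H/\log(m/H)\rceil$,*

$$n^*=\Omega(1)\cdot(\nu/4)^j\,4^{(1-1/\alpha)H}\delta^{-2}.$$

**Proof.** In case (a), set $j=1$. In case (b), we have $j\le H/3+1\le H$, so $\binom mj\ge(m/H)^j$. In both cases $\binom mj\ge2^H$.

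Let $p_v$ put mass $v$ on the zero string and spread the rest uniformly over the strings of weight $j$. We compare $p_w$ with $p_{w'}$, where

$$w=2^{-(1-1/\alpha)H},\qquad w'=2^{9\delta}w\le1/2.$$

*The entropy gap.* We have $\|p_v\|_\alpha^\alpha=v^\alpha+(1-v)^\alpha B$ with $B=\binom mj^{1-\alpha}\le w^\alpha$. In particular $H_\alpha(p_w)\le H$. For $w\le v\le1/2$,

$$\frac{d}{dv}\ln\|p_v\|_\alpha=\frac{v^{\alpha-1}-(1-v)^{\alpha-1}B}{v^\alpha+(1-v)^\alpha B}\ge\frac{v^{\alpha-1}-v^\alpha}{2v^\alpha}\ge\frac1{4v}.$$

Integrating gives $H_\alpha(p_w)-H_\alpha(p_{w'})\ge9\delta/4>2\delta$.

*The divergence.* Condition on the set of erased positions. Let $k$ be its size, and put $\theta=\binom kj/\binom mj$. Under $p_v$, no one-bit is visible with probability $\pi_v=v+(1-v)\theta$. Given whether a one-bit is visible, the law of the sample does not depend on $v$. The conditional divergence is therefore zero if $\theta=1$, and otherwise equals

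$$\frac{(\pi_{w'}-\pi_w)^2}{\pi_w(1-\pi_w)}=\frac{(w'-w)^2(1-\theta)}{(1-w)\pi_w}\le\frac{2(w'-w)^2}{\max(w,\theta)}.$$

Since $w'-w\le511\,\delta w$, Lemma 11 gives

$$n^*=\frac{\Omega(1)}{\delta^2w^2R},\qquad R=\mathbb E\frac1{\max(w,\theta)}.$$

To bound $R$ we use the Chernoff bound $\Pr[k<\nu m/2]\le e^{-\nu m/8}$.

**Case (a).** Clearly $R\le1/w$. Also $\theta=k/m$ and $mw\ge1$, so for $\nu>0$,

$$R\le\frac2\nu+\frac{e^{-\nu m/8}}w\le\frac2\nu+\frac8{\nu mw}\le\frac{10}\nu.$$

Together these give $R\le11/(w+\nu)$.

**Case (b).** Here $j\le\nu m/8$. When $k\ge\nu m/2$, we have $\theta\ge((k-j)/m)^j\ge(\nu/4)^j$. Moreover $e^{-\nu m/8}\le e^{-H}\le w$. Hence $R\le(4/\nu)^j+1$. ◀

The next two constructions show that the exponent grows further at higher erasure rates. Write $W_T(x)=(-1)^{\sum_{i\in T}x_i}$.

▶ **Theorem 13** (Erasure rates above one half). *Fix $\alpha>1$, $\nu>1/2$ and $\delta=1/3$. If $H\to\infty$ and $m/H\to\infty$, then*

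$$n^*\ge2^{(4\nu-o(1))(1-1/\alpha)H}.$$

**Proof.** Let $w=2^{-(1-1/\alpha)H}$ and define $t$ by $(1-t)^m=w$. Then $t\to0$ and $mt=(1-o(1))\ln(1/w)$.

Let $p$ have independent Bernoulli$(t)$ bits. Since $p(0)=w$, we have $H_\alpha(p)\le H$. Let $p'$ be $p$ conditioned on even weight, that is,

$$p'=p\cdot\frac{1+W_{[m]}}Z,\qquad Z=1+(1-2t)^m\in[1,1+w].$$

Even strings carry at least half of $\|p\|_\alpha^\alpha$, because $\sum_xW_{[m]}(x)p(x)^\alpha=((1-t)^\alpha-t^\alpha)^m\ge0$. Hence $\|p'\|_\alpha^\alpha\ge2^{\alpha-1}Z^{-\alpha}\|p\|_\alpha^\alpha$. The entropy gap is thus at least $1-o(1)>2\delta$.

The likelihood ratio of an erased sample is $(1+\mathbb E_p[W_{[m]}(X)\mid Y])/Z$. Therefore

$$\chi^2(\tilde p'\|\tilde p)\le\mathbb E_p\Big[\mathbb E_p[W_{[m]}(X)\mid Y]^2\Big]=\big(\mu+\nu(1-2t)^2\big)^m\le e^{-4\nu mt(1-t)}=w^{4\nu-o(1)}.$$

Lemma 11 completes the proof. ◀

The last construction perturbs the uniform distribution by random signs, as in [10], but on a single Fourier level.

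▶ **Theorem 14** (Perturbing one Fourier level). *Fix $\nu>0$ and let $m$ be sufficiently large.*

*(a) For $\alpha=2$, $H=m$ and $\delta=\frac1{6(m+2)}$, we have $n^*=\Omega\big((1+\mu^{-2})^{m/2}\big)$.*

*(b) For $\alpha>1$, learning $p$ to $\ell_\alpha$ error $\frac{2^{-(1-1/\alpha)m}}{10(m+2)}$ with probability $2/3$ requires $\Omega\big((1+\mu^{-1})^m\big)$ erased samples.*

When $\mu^2<1/3$, part (a) exceeds $2^H$ by an exponential factor, and so refutes (2). Part (b) shows that Corollary 10 has the right exponent.

▶ **Corollary 15.** *Fix $\alpha>1$ and $0<\nu<1/2$. For small $\epsilon$ and $m\ge C_\alpha\log(1/\epsilon)$, learning $p$ to $\ell_\alpha$ error $\epsilon$ with probability $2/3$ requires $\Omega_{\alpha,\nu}\big((\epsilon\log(1/\epsilon))^{-\kappa}\big)$ erased samples.*

**Proof.** A single biased bit requires $\Omega(\epsilon^{-2})$ samples. For the other term in (3), let $m'$ be the largest length for which the error in Theorem 14(b) is at least $\epsilon$. Then $m'=O_\alpha(\log(1/\epsilon))$ and $2^{(1-1/\alpha)m'}=\Omega(1/(\epsilon m'))$. Apply the theorem at length $m'$ and pad with zeros. ◀

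**Proof of Theorem 14.** Fix a level $1\le r\le m-1$. Put $N=\binom mr$ and $\gamma=(2m+4)^{-1/2}$. For $\xi\in\{\pm1\}^N$, define

$$f_\xi=N^{-1/2}\sum_{|T|=r}\xi_TW_T,\qquad p_\xi=2^{-m}(1+\gamma f_\xi).$$

Let $G=\{\xi:\|f_\xi\|_\infty\le1/\gamma\}$. For $\xi\in G$, $p_\xi$ is a distribution. By Hoeffding's inequality and a union bound, a uniform $\xi$ lies outside $G$ with probability at most $2^{m+1}e^{-m-2}<1/2$. Also $G=-G$.

Let $u$ be the uniform distribution, and let $S$ be the set of visible positions. The likelihood ratio $\tilde p_\xi/\tilde u$ equals

$$\Lambda_\xi=1+\gamma N^{-1/2}\sum_{|T|=r,\ T\subseteq S}\xi_TW_T.$$

By orthogonality of the characters,

$$\mathbb E_u[\Lambda_\xi\Lambda_{\xi'}]=1+\gamma^2\mu^r\langle\xi,\xi'\rangle/N.\tag{6}$$

**Part (a).** Choose $r$ to maximize $\binom mr\mu^{-2r}$ over $0\le r\le m$. The maximum is at least $(1+\mu^{-2})^m/(m+1)$, so $r\notin\{0,m\}$ for large $m$. We have

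$$H_2(u)-H_2(p_\xi)=\log(1+\gamma^2)\ge\gamma^2>2\delta.$$

Apply Lemma 11 with $\xi$ uniform on $G$, and put $\lambda=n\gamma^2\mu^r/N$. By (6) and the symmetry of $G$, the divergence of the mixture is at most

$$\mathbb E_{\xi,\xi'\in G}\big[\cosh(\lambda\langle\xi,\xi'\rangle)-1\big]\le4\big(\cosh(\lambda)^N-1\big)\le4\big(e^{\lambda^2N/2}-1\big).$$

The first inequality removes the conditioning on $G$ from a nonnegative integrand. Hence $\lambda^2N=\Omega(1)$. This means $n^*=\Omega(\sqrt N\mu^{-r}\gamma^{-2})$, which proves (a).

**Part (b).** Now choose $r$ to maximize $\binom mr\mu^{-r}$. The maximum is at least $(1+\mu^{-1})^m/(m+1)$. Again $r\notin\{0,m\}$, so $N\ge m$.

A Hamming ball of radius $N/4$ contains at most an $e^{-N/8}$ fraction of $\{\pm1\}^N$. Greedy selection therefore finds at least $e^{N/8}/2$ points of $G$ at pairwise distance at least $N/4$. For two of them, $\mathbb E_u(f_\xi-f_{\xi'})^2\ge1$ and $|f_\xi-f_{\xi'}|\le2/\gamma$. Consequently

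$$\|p_\xi-p_{\xi'}\|_\alpha\ge2^{-(1-1/\alpha)m}\|p_\xi-p_{\xi'}\|_1\ge2^{-(1-1/\alpha)m}\,\frac{\gamma^2}2.$$

This is more than twice the allowed error, so a learner identifies $\xi$ with probability at least $2/3$.

By (6), the Kullback–Leibler divergence of $\tilde p_\xi$ from $\tilde u$ is at most $\gamma^2\mu^r$ nats. Fano's inequality gives

$$n\gamma^2\mu^r\ge\tfrac23\big(N/8-\ln2\big)-\ln2.$$

Hence $n=\Omega(N\mu^{-r}\gamma^{-2})$, which proves (b). ◀

## 6 Conclusion

For the orders and rates marked as valid in Table 1, entropy still governs the cost of estimation under erasures, but the exponent in (1) doubles. For $\alpha\ge4.82$, the threshold for this behavior is $\nu=1/2$.

The exact thresholds for $\alpha=2,3,4$ remain open. So do the optimal exponents at and above $\nu=1/2$, and for non-integer orders below $\beta$. Algorithm 1 runs in time $O(n^2m)$, whereas for Algorithm 2 we bound only the number of samples. It would be useful to have a polynomial-time version.

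## A Proof of Lemma 4

**Proof.** Let $D(y,y')$ count the positions where $y,y'$ are both visible and differ, and put $h(y,y')=(-\rho)^{D(y,y')}$. Let $Y,Y'$ be independent erased samples with underlying strings $X,X'$.

Given $X,X'$, the value $h(Y,Y')$ is a product of independent factors, one for each position where $X$ and $X'$ differ. Each factor has mean $1-\mu^2-\mu^2\rho=0$ and second moment $1-\mu^2+\mu^2\rho^2=\rho$. Thus $\mathbb Eh=P$ and $\mathbb Eh^2=\zeta_2$.

Since $\nu-\mu\rho=-s$, averaging over the second sample gives

$$\phi(y):=\mathbb Eh(y,Y')=\sum_xp(x)(-s)^{D(y,x)}.$$

The summands are orthogonal:

$$\mathbb E\big[(-s)^{D(Y,x)}(-s)^{D(Y,x')}\ \big|\ X=z\big]=\mathbf 1[x=x']\,s^{d(x,z)}.$$

Indeed, if $x_i\ne x_i'$, then exactly one of these bits differs from $z_i$, and position $i$ contributes $\nu-\mu s=0$. If $x_i=x_i'\ne z_i$, it contributes $\nu+\mu s^2=s$. All other positions contribute $1$. It follows that $\mathbb E\phi(Y)^2=\zeta_1$.

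Each term in the sum defining $\hat P$ has variance $\zeta_2-P^2$. It shares one sample with $2(n-2)$ other terms, and its covariance with each of them is $\zeta_1-P^2$. It is independent of the rest. Summing gives the identity. ◀

## B Proof of Lemma 5

**Proof.** Put $a=\beta/2>1$ and $F(t)=g(t)^a+g(1-t)^a$. Since $g$ increases on $[0,1]$, it suffices to show $F\le1$ on $[1/2,1]$. We have $F(1)=1$, and (4) gives $F(1/2)=2\big(\frac{2+s}4\big)^a=1$.

Write $t=(1+u)/2$ with $0<u<1$, and put $c=s/(2+s)$. Then

$$g(t)=\frac{2+s}4(1+u)(1-cu),\qquad g'(t)=1-su.$$

The values at $1-t$ are obtained by changing the sign of $u$. Hence $F'(t)$ has the sign of

$$(a-1)\ln\frac{(1+u)(1-cu)}{(1-u)(1+cu)}-\ln\frac{1+su}{1-su}=2\sum_{k\text{ odd}}\frac{u^k}k\Big[(a-1)(1-c^k)-s^k\Big].$$

The brackets increase with $k$ and tend to $a-1>0$. Let $k_0$ be the first index with a positive bracket. After division by $u^{k_0}$, every term of the series is nondecreasing in $u$.

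So $F'$ never changes sign from positive to negative. The maximum of $F$ on $[1/2,1]$ is therefore attained at an endpoint, where $F=1$. ◀

## C Proof of Lemma 6

**Proof.** Set

$$\eta=\frac{1-s}{2\ln n},\qquad s'=s+\eta,\qquad\lambda=\frac{s'}s.$$

Then $1-s'\ge(1-s)/2$ and $\ln\lambda\ge\eta/s'\ge\eta$.

Let $Q$ consist of the vectors $(\lambda^{-j_1},\dots,\lambda^{-j_m})$ with nonnegative integers $j_i$ of sum at most $\eta^{-2}$. Then $|Q|\le(m+1)^{\eta^{-2}}$, as required.

*Choosing the guesses.* Let $X\sim p$. We consider only prefixes of positive probability. To each prefix $v$ we attach a weight function $\omega_v$ on $\{0,1\}^m$, starting from $\omega_\emptyset\equiv1$. For a prefix $vb$ of length $i$, define

$$t_{vb}=\frac{\mathbb E\big[\omega_v(X)\,\mathbf 1[X_i=b]\big]}{\mathbb E\,\omega_v(X)}.$$

Let $q_{vb}$ be the smallest of $1,\lambda^{-1},\lambda^{-2},\dots$ that is at least $t_{vb}$, and put

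$$\omega_{vb}(z)=\omega_v(z)\Big(\mathbf 1[z_i=b]+s\big(\mathbf 1[z_i=b]-q_{vb}\big)^2\Big).$$

By induction, $\omega_v$ is nonnegative, and is at least $1$ on strings beginning with $v$. So $0<t_{vb}\le1$, and the construction is well defined. The values $t_{vb}$ over the children of $v$ sum to at most $1$.

*One step.* Abbreviate $t=t_{vb}$ and $q=q_{vb}$. We have $0\le q-t\le1-t$ and $q-t\le(\lambda-1)t$. Therefore

$$\frac{\mathbb E\,\omega_{vb}(X)}{\mathbb E\,\omega_v(X)}=t+s\big(t(1-t)+(q-t)^2\big)\le t\big(1+s'(1-t)\big).$$

For $c\ge0$ we have $1+c(1-t)\le e^{c(1-t)}\le t^{-c}$. Applying this with $c=s'$ and with $c=\eta$ gives

$$\frac{\mathbb E\,\omega_{vb}(X)}{\mathbb E\,\omega_v(X)}\le\min\big\{t^{1-s'},\ g(t)\,t^{-\eta}\big\}.\tag{7}$$

*One string.* Fix $x$ with $p(x)\ge1/n$. Let $t_i(x)$ and $q_i(x)$ be the values at its prefix of length $i$, and put $\ell=\sum_i\ln(1/t_i(x))$. By (5), $\mathbb E_pU_{x,q(x)}^2=\mathbb E\,\omega_x(X)$. The first bound in (7) yields

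$$\frac1n\le p(x)\le\mathbb E\,\omega_x(X)\le e^{-(1-s')\ell}.$$

Hence $\ell\le1/\eta$. Write $q_i(x)=\lambda^{-j_i}$. Since $q_i(x)\ge t_i(x)$, we get $\sum_ij_i\le\ell/\ln\lambda\le\eta^{-2}$, so $q(x)\in Q$. The second bound in (7) yields

$$\mathbb E_pU_{x,q(x)}^2\le e^{\eta\ell}\prod_ig(t_i(x))\le e\prod_ig(t_i(x)).\tag{8}$$

*Summing over strings.* By Lemma 5, at every node $v$ the values $g(t_{vb})^{\beta/2}$ over its children sum to at most $1$. Induction on the depth gives

$$\sum_{x:\,p(x)>0}\ \prod_ig(t_i(x))^{\beta/2}\le1.$$

Together with (8), this proves the lemma. ◀
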